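# Averaged linearization points in stochastic halfspace approximation methods: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems with a smooth objective and $m$ nonsmooth constraints, solved by alternating a gradient step with a projection onto the linearization of one random constraint. The constraint may be linearized at any point, and we ask which averages of past iterates can serve as this point. We describe an averaging rule by a smooth density $\varphi$ for the age of the iterates. We prove that the worst-case error after $N$ iterations remains $\Theta(\sqrt{m/N})$ exactly when the reciprocal of the Laplace transform of $\varphi$ is a Bernstein function. Otherwise the error is $\Theta(\sqrt{(m+\tau)/N})$ for averages with memory $\tau$, and at least of order $1/\sqrt{\ln N}$ for averages whose memory grows with the iteration counter. For example, linearizing at the running mean preserves the rate, while linearizing at the running mean of the running means can require exponentially many iterations. The same criterion governs Polyak's subgradient method.

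## I. Introduction

Convex problems with many functional constraints arise in robust control, learning and signal processing, and projecting onto their feasible sets is usually too expensive. We consider

$$
f^*=\min_{x\in\mathcal Y} f(x)\quad\text{subject to}\quad h_j(x)\le 0\quad\forall j\in[m]. \tag{1}
$$

Here $\mathcal Y$ is a simple closed convex subset of a Euclidean space, $f$ is smooth and convex, and the $h_j$ are finite convex functions.

A cheap approach is to follow each gradient step $x_k\mapsto v_k$ by a projection onto the halfspace obtained by linearizing one random constraint. Singh and Necoara [1] observed that the linearization point $\tilde x_k$ is a free parameter. Their Stochastic Halfspace Approximation Method (SHAM) allows any point of the segment $[x_k,v_k]$.

The halfspace contains the feasible set wherever it is built, so nothing confines $\tilde x_k$ to this segment. Averages of the iterates are natural candidates: they are what the method returns, and accelerated methods linearize at such points. One might expect their suitability to depend on $\|\tilde x_k-v_k\|$, the quantity controlled in [1]. We show that it depends on the shape of the averaging weights.

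**Related work.** The random feasibility methods of [2], [3], and the recent adaptive ones of [4], linearize at the current point. Subgradients are evaluated at running averages in [5]–[7], and projections onto halfspaces built at averages appear in [8]–[10]. These works prove upper bounds for particular recursions. The convexity argument in our Lemma 4.2 is theirs, adapted to sampled constraints and general weights.

Zoll and Grimmer [11] characterize all minimax optimal fixed-step subgradient methods. That class excludes halfspace projections, whose lengths depend on the observed function values. We are not aware of an earlier necessary condition on the averaging rule for such projections. Our hard instances start from the maximum-of-coordinates function of [12]. The link between maximum principles and Bernstein functions behind Lemma 4.6 comes from classical potential theory [13], [14], and we prove the version that we need.

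**Contributions.**

(i) If $1/\hat\varphi$ is a Bernstein function, SHAM keeps the rate $\mathcal O(\sqrt{m/N})$. The proof uses no bound on $\|\tilde x_k-v_k\|$.

(ii) For every other smooth $\varphi$, we construct linear programs on which almost all halfspaces are already satisfied when they are built. With memory $\tau$ this gives a sharp additional cost of order $\tau/\varepsilon^2$ iterations for accuracy $\varepsilon$. With growing memory it gives the lower bound $\exp(\Omega(1/\varepsilon^2))$.

(iii) We obtain the same criterion for Polyak's method, and classify exponential averages, Cesàro means, sliding windows and delays.

**Content.** Section II states the assumptions and Section III defines the averaging rules. Section IV proves the bounds, which are collected in Theorem 4.9. Section V gives examples.

## II. Notations and key assumptions

Let $\mathcal X$ be the feasible set of (1), and let $x^*$ be an optimal point, which we assume exists. Write $(a)_+=\max(a,0)$ and $H(x)=\max_j(h_j(x))_+$. The Euclidean projection is denoted by $\Pi$.

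**Assumption 2.1.** The function $f$ is convex and has an $L_f$-Lipschitz gradient on $\mathcal Y$.

**Assumption 2.2.** All subgradients of the $h_j$ at points of $\mathcal Y$ have norm at most $B_h$.

**Assumption 2.3.** There is $c>0$ such that $\operatorname{dist}(x,\mathcal X)\le cH(x)$ for all $x\in\mathcal Y$.

With $\lambda=c(1+2\|\nabla f(x^*)\|)$, define

$$
\operatorname{err}(x)=|f(x)-f^*|+\operatorname{dist}(x,\mathcal X),\qquad \Psi(x)=f(x)-f^*+\lambda H(x).
$$

Convexity and the optimality of $x^*$ give $f(x)-f^*\ge-\|\nabla f(x^*)\|\operatorname{dist}(x,\mathcal X)$. Hence the convex function $\Psi$ satisfies

$$
\operatorname{err}(x)\le\Psi(x)\qquad\forall x\in\mathcal Y. \tag{2}
$$

For $K\ge1$, let $\mathcal P(K,m)$ be the class of problems (1), in any dimension, such that:

- $\operatorname{diam}\mathcal Y$, $L_f$, $B_h$ and $\sup_{\mathcal Y}\|\nabla f\|$ are at most $K$;
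- some $x^{\rm s}\in\mathcal Y$ satisfies $h_j(x^{\rm s})\le-1/K$ for all $j$.

Moving from $x$ towards $x^{\rm s}$ shows that Assumption 2.3 holds with $c=K^2$. In particular, $\lambda$ and $\sup_{\mathcal Y}\Psi$ are bounded in terms of $K$.

A smooth function $\Phi:(0,\infty)\to[0,\infty)$ is a *Bernstein function* if $(-1)^{q-1}\Phi^{(q)}\ge0$ for all $q\ge1$. We use two facts from [13, Ch. 3]. First, finite pointwise limits of Bernstein functions are Bernstein functions. Second, Bernstein functions are exactly the functions

$$
\Phi(s)=a_0+a_1s+\int_0^\infty(1-e^{-st})\,\nu(dt), \tag{3}
$$

where $a_0,a_1\ge0$ and $\nu$ is a nonnegative measure with $\int\min(1,t)\,\nu(dt)<\infty$.

## III. Algorithm

> **Algorithm 1 (SHAM with averaged linearization points).** Choose $x_0\in\mathcal Y$, $\beta\in(0,2)$ and stepsizes $\alpha_k>0$. For $k\ge0$:
>
> 1. Set $v_k=\Pi_{\mathcal Y}(x_k-\alpha_k\nabla f(x_k))$.
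> 2. Form an average $\tilde x_k$ of $x_0,v_0,\dots,v_k$.
> 3. Draw $j_k$ uniformly from $[m]$, independently of the past.
> 4. Set $x_{k+1}=\Pi_{\mathcal Y}\big((1-\beta)v_k+\beta\,\Pi_{\mathcal L_k}(v_k)\big)$.

Here $\mathcal L_k=\{x:l_{j_k,k}(x)\le0\}$, where

$$
l_{j,k}(x)=h_j(\tilde x_k)+\langle\Delta_{j,k},x-\tilde x_k\rangle,\qquad \Delta_{j,k}\in\partial h_j(\tilde x_k).
$$

The subgradients may depend on the past in any way, and only the sampled one is computed. The output is $\hat x_N=\frac1N\sum_{k<N}\tilde x_k$.

We separate the shape of an averaging rule from its time scale.

**Assumption 3.1.** The *profile* $\varphi$ is a $C^2$ probability density on $(0,\infty)$ with finite mean $\bar t$ and with $\int_1^\infty(|\varphi'|+|\varphi''|)\,dt<\infty$.

Its Laplace transform is $\hat\varphi(s)=\int_0^\infty e^{-st}\varphi(t)\,dt$. Let $Z^k_t$ be a Markov chain that starts at $k$ and jumps from $n$ to $n-1$ at rate $\tau_n$. We consider two time scales.

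- *Fixed memory:* $\tau_n=\tau$, a positive integer. Then $Z_t^k=k-\mathrm{Poisson}(\tau t)$, and we put $v_n=x_0$ for $n<0$.
- *Growing memory:* $\tau_n=n$. Then $Z_t^k\sim\mathrm{Binomial}(k,e^{-t})$.

For a sequence $g$, constant on negative indices in the first case, set

$$
(P_tg)(k)=\mathbb E\,g(Z_t^k),\qquad W=\int_0^\infty P_t\,\varphi(t)\,dt,\qquad \tilde x_k=(Wv)(k). \tag{4}
$$

Fixed memory gives a time-invariant filter with mean lag $\tau\bar t$. Growing memory gives the classical Hausdorff means.

Let $(\mathsf Dg)(n)=\tau_n(g(n)-g(n-1))$. After merging the negative indices into one, $\mathsf D$ acts on the indices up to $k$ as a finite lower triangular matrix. It has a simple eigenvalue $0$, and its other eigenvalues are positive. Moreover,

$$
P_t=e^{-t\mathsf D},\qquad W=\hat\varphi(\mathsf D). \tag{5}
$$

Thus $\varphi(t)=e^{-t}$ gives $\tilde x_k=(v_k+\tau_k\tilde x_{k-1})/(1+\tau_k)$. This is the exponential moving average for fixed memory and the running mean for growing memory. Mixing profiles mixes the rules, and convolving profiles applies the rules in series.

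Fix $\kappa\ge2$. Deterministic stepsizes are *admissible* if they are positive, nonincreasing, and satisfy

$$
S_k:=\sum_{n=0}^k\alpha_n\le\kappa(k+1)\alpha_k\qquad\text{for }k\le N/2. \tag{6}
$$

For a suitable $\kappa$, this covers constant stepsizes, linear decay and both convex-case choices of [1], at any scale. Define

$$
\mathcal E_N=\inf_{\text{admissible }\alpha}\ \sup\ \mathbb E\Big[\min_{x\in\mathcal H_N}\operatorname{err}(x)\Big],
$$

where $\mathcal H_N$ is the convex hull of $x_0,\dots,x_N,v_0,\dots,v_{N-1}$. The supremum is over problems in $\mathcal P(K,m)$, starting points and subgradient selections. Our lower bounds therefore apply to every output in $\mathcal H_N$, and our upper bounds are attained by $\hat x_N$.

## IV. Convergence analysis

Put $\rho_k=\operatorname{dist}(v_k,\mathcal L_k)$, $r_k=\mathbb E\|x_k-x^*\|^2$ and

$$
\eta_k=\max_j\,(l_{j,k}(v_k))_+,\qquad e_k=f(v_k)-f^*+\lambda\eta_k .
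$$

The first lemma controls $e_k$ for any choice of linearization points.

**Lemma 4.1.** *Let Assumptions 2.1–2.3 hold and let $\alpha_k\le1/L_f$. For every $x\in\mathcal X$,*

$$
\|x_{k+1}-x\|^2\le\|x_k-x\|^2-2\alpha_k(f(v_k)-f(x))-\beta(2-\beta)\rho_k^2+\frac{2\beta\rho_k}{B_h}h_{j_k}(x). \tag{7}
$$

*Consequently, with $B^2=m\lambda^2B_h^2/(\beta(2-\beta))$,*

$$
2\alpha_k\,\mathbb Ee_k\le r_k-r_{k+1}+\alpha_k^2B^2. \tag{8}
$$

*Proof.* See Appendix.

The quantity $e_k$ involves only the linearized constraints. The next lemma passes to the true ones.

**Lemma 4.2.** *If $1/\hat\varphi$ is a Bernstein function, then $\Psi(\tilde x_k)\le(We)(k)$ for all $k\ge0$, where $e_n=\Psi(x_0)$ for $n<0$.*

*Proof.* See Appendix.

### A. Upper bounds

**Theorem 4.3.** *Let Assumptions 2.1–2.3 hold and let $1/\hat\varphi$ be a Bernstein function. Suppose that $\sum_{k=0}^{n-1}\mathbb Ee_k\le R(n)$ for all $n$, where $R\ge0$ is concave and nondecreasing on $[0,\infty)$. Then*

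$$
\mathbb E\operatorname{err}(\hat x_N)\le
\begin{cases}
\dfrac{R(N)+\tau\bar t\,\Psi(x_0)}{N} & \text{for fixed memory},\\[3mm]
\displaystyle\int_0^\infty\frac{R(Ne^{-t})}{Ne^{-t}}\,\varphi(t)\,dt & \text{for growing memory}.
\end{cases}
$$

*Proof.* Put $\bar e_k=\mathbb Ee_k$. By (2), convexity and Lemma 4.2,

$$
N\,\mathbb E\operatorname{err}(\hat x_N)\le\int_0^\infty\sum_{k=0}^{N-1}(P_t\bar e)(k)\,\varphi(t)\,dt .
$$

For fixed memory, take $I\sim\mathrm{Poisson}(\tau t)$. The inner sum equals $\mathbb E\sum_{k=0}^{N-1}\bar e_{k-I}$, which is at most $\tau t\,\Psi(x_0)+R(N)$.

For growing memory, put $p=e^{-t}$. Conditioning on the time of the $(i+1)$st success in a sequence of Bernoulli trials gives

$$
p\sum_{k=0}^{N-1}\mathbb P(Z_t^k=i)=\mathbb P(Z^N_t>i).
$$

The inner sum is therefore $p^{-1}\mathbb E\sum_{i<Z_t^N}\bar e_i$. By Jensen's inequality, it is at most $R(Np)/p$. ∎

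By (8), a constant stepsize $\alpha\le1/L_f$ allows $R(n)=r_0/(2\alpha)+\alpha B^2n/2$. On $\mathcal P(K,m)$ we have $r_k\le K^2$, so summation by parts in (8) shows that

$$
\alpha_k=\frac1{K\sqrt{m(k+1)}}\quad\text{allows}\quad R(n)=C\sqrt{mn}, \tag{9}
$$

with $C$ depending only on $K$ and $\beta$.

For an arbitrary filter we have a weaker bound.

**Theorem 4.4.** *Let $\tilde x_k=\sum_{i\ge0}w_iv_{k-i}$, where $w$ is a probability vector with mean $\bar\tau\le N$ and $v_n=x_0$ for $n<0$. On $\mathcal P(K,m)$, the constant stepsize $\alpha=1/(K\sqrt{(m+\bar\tau)N})$ gives*

$$
\mathbb E\operatorname{err}(\hat x_N)=\mathcal O\big(\sqrt{(m+\bar\tau)/N}\big).
$$

*Proof.* Since $h_j(\tilde x_k)=l_{j,k}(\tilde x_k)$, we have $\Psi(\tilde x_k)\le e_k+(1+\lambda)K\|\tilde x_k-v_k\|$. The triangle inequality gives

$$
\sum_{k=0}^{N-1}\|\tilde x_k-v_k\|\le\bar\tau\sum_{k=0}^{N-1}\|v_k-v_{k-1}\|\le\bar\tau\Big(\alpha KN+\beta\sum_{k=0}^{N-1}\rho_k\Big).
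$$

Summing (7) with $x=x^{\rm s}$ yields $\beta\sum_{k<N}\rho_k\le K^4(\tfrac12+\alpha N)$. Together with (2) and (8), this gives

$$
\mathbb E\operatorname{err}(\hat x_N)=\mathcal O\Big(\frac1{\alpha N}+\alpha(m+\bar\tau)+\frac{\bar\tau}N\Big).
$$

Substituting $\alpha$ proves the claim. ∎

### B. Lower bounds

We look for affine functions that are largest at $\tilde x_k$ among all linearization points, but much smaller at $v_k$. Such a function can be the active piece of a constraint at $\tilde x_k$ and still produce a halfspace that contains $v_k$. The next definition describes its values along the iterates.

**Definition 4.5.** Let $\Lambda\ge1$ be an integer. Let $0\le t_0<t_1<\cdots$ be integers whose gaps $d_i=t_{i+1}-t_i$ satisfy

$$
d_i\le d_{i+1}\le2d_i,\qquad t_0\le\Lambda d_0. \tag{10}
$$

A *clock* is a family of sequences $\xi_i$, $i\ge0$, with values in $[0,1]$, such that $\xi_i(n)=0$ for $n\le t_i$ and $\xi_i(n)=1$ for $n\ge t_{i+1}$.

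An averaging rule $W$ *stalls* on this grid if the following holds. For every clock, every $\ell\ge\Lambda$ and every integer $k\in[t_\ell,t_{\ell+1})$, there is a sequence

$$
g=b+\sum_{i=\ell-\Lambda}^{\ell-1}b_i\xi_i,\qquad \sum_i|b_i|\le\Lambda,
$$

such that

$$
g(k)\le-1,\qquad (Wg)(k)=0,\qquad (Wg)(n)\le0\quad\forall n. \tag{11}
$$

We first find a continuous analogue of $g$. For a bounded function $F$ on $\mathbb R$, write $\tilde F(t)=\int_0^\infty F(t-u)\varphi(u)\,du$.

**Lemma 4.6.** *Suppose that $1/\hat\varphi$ is not a Bernstein function. Then there are $0<a<T$ and $C^\infty$ functions $G,J$, each constant on $(-\infty,-T]$ and on $[-a,\infty)$, such that*

$$
G(0)=-2,\qquad \tilde G(0)=0,\qquad \tilde G''(0)<0,\qquad \tilde J'(0)>0,
$$

*and $\sup_{|t|\ge r}\tilde G(t)<0$ for every $r>0$.*

*Proof.* See Appendix.

**Lemma 4.7.** *Let Assumption 3.1 hold and suppose that $1/\hat\varphi$ is not a Bernstein function. There are $\delta\in(0,1]$ and $\Lambda$, depending only on $\varphi$, such that the rule (4) stalls on the grid*

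$$
t_{i+1}=t_i+\lceil\delta\,\tau_{t_i}\rceil
$$

*whenever $t_0$ is large enough. For fixed memory we take $t_0=\tau$.*

*Proof.* See Appendix.

We now show that a stalling rule can be made to waste every halfspace between grid points, after an initial period.

**Theorem 4.8.** *Suppose that $W$ stalls, that $N\ge2t_{2\Lambda+1}$, and that the stepsizes are admissible. Let*

$$
\mathcal K=\{0,1,\dots,t_\Lambda\}\cup\{t_i:t_i<N\}\cup\{N\}.
$$

*There are a linear program in $\mathcal P(K_0,m)$, with $K_0$ depending only on $\Lambda,\beta,\kappa$, a starting point and a subgradient selection such that*

$$
\operatorname{err}(x)\ge(2|\mathcal K|)^{-1/2}\qquad\forall x\in\mathcal H_N .
$$

*Proof.* We prescribe a trajectory and then build a constraint that produces it.

*Step 1: the trajectory.* Put $\varepsilon=|\mathcal K|^{-1/2}$, $k_*=t_{2\Lambda+1}$ and $\vartheta=\min(1,\varepsilon/S_{k_*})$. The variables are

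$$
x=\big(z,\ (y_n)_{n\in\mathcal K},\ p_0,\dots,p_{\Lambda+1},\ \zeta\big).
$$

Take $x_0=0$ and $f(x)=-z-\vartheta\sum_ip_i$. Let $\mathcal Y$ be the box

$$
-1\le z\le\varepsilon,\qquad 0\le y_n\le\varepsilon,\qquad 0\le p_i\le\vartheta S_{t_i},\qquad 0\le\zeta\le(C\Lambda+1)\varepsilon,
$$

where $C$ is the constant in (12) below.

In the prescribed trajectory, iteration $k\in\mathcal K$ uses the halfspace $\{z\le y_k\}$, and every other iteration has $x_{k+1}=v_k$. Let $u_k>0$ be the $z$-coordinate of $v_k$. Then

$$
u_0=\min(\varepsilon,\alpha_0),\qquad u_{k+1}=\min\big(\varepsilon,\ (1-\tfrac\beta2\mathbf 1_{k\in\mathcal K})u_k+\alpha_{k+1}\big).
$$

The other coordinates of $v_k$ are $p_i=\vartheta\min(S_k,S_{t_i})$, $\zeta=0$, and $y_n=\beta u_n/2$ for $n<k$, while $y_n=0$ for $n\ge k$.

*Step 2: the trajectory carries a clock.* For the indices with $t_i<N$, define linear functions $\chi_i$ by

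$$
\begin{aligned}
\chi_i(x)&=(p_{i+1}-p_i)/A_i, & A_i&=\vartheta(S_{t_{i+1}}-S_{t_i}), && i\le\Lambda,\\
\chi_i(x)&=y_{t_i}/A_i, & A_i&=\beta u_{t_i}/2, && i>\Lambda.
\end{aligned}
$$

By Step 1, the sequences $\xi_i(n)=\chi_i(v_n)$, $n<N$, extend to a clock. We claim that

$$
u_k\le CA_i\qquad\text{whenever }t_i\le k<\min(N,t_{i+\Lambda+1}), \tag{12}
$$

with $C=\max\big(\kappa(\Lambda+2^{2\Lambda+1}),\,2^{\Lambda+3}/\beta\big)$.

If $i\le\Lambda$, then $k<k_*$. By (6),

$$
u_k\le\min(\varepsilon,S_{k_*})=\vartheta S_{k_*}\le\vartheta\kappa(k_*+1)\alpha_{k_*}.
$$

Also $A_i\ge\vartheta d_0\alpha_{k_*}$, and (10) gives $k_*+1\le(\Lambda+2^{2\Lambda+1})d_0$. This proves (12) in the first case.

If $i>\Lambda$, no element of $\mathcal K$ lies strictly between $t_{i-1}$ and $t_i$. Hence $u_{t_i}\ge\min(\varepsilon,d_{i-1}\alpha_{t_i})$. On the other hand,

$$
u_k\le\min\big(\varepsilon,\ u_{t_i}+(k-t_i)\alpha_{t_i}\big),\qquad k-t_i\le(2^{\Lambda+2}-2)d_{i-1}.
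$$

Thus $u_k\le2^{\Lambda+2}u_{t_i}$, which proves (12) in the second case.

*Step 3: the constraint.* For each $k\in[0,N)\setminus\mathcal K$, take the sequence $g$ of Definition 4.5 and set

$$
\pi_k(x)=u_k\Big(b+\sum_ib_i\chi_i(x)\Big)-\zeta .
$$

Since $\pi_k$ is affine, $\pi_k(v_n)=u_kg(n)$ and $\pi_k(\tilde x_n)=u_k(Wg)(n)$. By (11),

$$
\pi_k(v_k)\le-u_k,\qquad \pi_k(\tilde x_k)=0,\qquad \pi_k(\tilde x_n)\le0\quad\forall n<N. \tag{13}
$$

Moreover, $b=(Wg)(0)\le0$. It follows from (12) that $\|\nabla\pi_k\|\le1+2C\Lambda$ and that $\pi_k(x)\le C\Lambda\varepsilon-\zeta$ on $\mathcal Y$.

Let all $m$ constraints equal

$$
h(x)=z+\max\Big\{\max_{n\in\mathcal K}(-y_n),\ \max_{k\notin\mathcal K}\pi_k(x)\Big\}.
$$

At every prescribed point $\tilde x_k$, all terms in the maximum are nonpositive.

- If $k\in\mathcal K$, the term $-y_k$ vanishes there. We select the gradient of $z-y_k$.
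- If $k\notin\mathcal K$, the term $\pi_k$ vanishes there. We select the gradient of $z+\pi_k$. By (13), $v_k$ already lies in the resulting halfspace.

By induction, Algorithm 1 follows the prescribed trajectory.

*Step 4: the error.* The point with $z=-1$ and all other coordinates zero has $h=-1$. Since $|\mathcal K|\varepsilon^2=1$, the diameter of $\mathcal Y$ is bounded in terms of $\Lambda$ and $C$. So the problem belongs to $\mathcal P(K_0,m)$.

The upper corner of $\mathcal Y$ is feasible and minimizes $f$ over $\mathcal Y$. Hence $f(x)-f^*\ge\varepsilon-z$ on $\mathcal Y$. Every $x\in\mathcal H_N$ has $y_N=0$, whereas $\mathcal X\subset\{z\le y_N\}$. Therefore

$$
\operatorname{err}(x)\ge\varepsilon-z+(z)_+/\sqrt2\ge\varepsilon/\sqrt2 .\qquad∎
$$

### C. The dichotomy

**Theorem 4.9.** *Fix $\beta\in(0,2)$, $\kappa\ge2$ and a profile $\varphi$ satisfying Assumption 3.1. There are $K_0$ and $N_0$ such that the following holds for all $K\ge K_0$ and $N\ge m$. The implied constants depend only on $\varphi,\beta,\kappa,K$.*

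*(i) For fixed memory with $N_0\le\tau\le\sqrt N$,*

$$
\mathcal E_N=
\begin{cases}
\Theta\big(\sqrt{m/N}\big) & \text{if }1/\hat\varphi\text{ is a Bernstein function},\\
\Theta\big(\sqrt{(m+\tau)/N}\big) & \text{otherwise}.
\end{cases}
$$

*(ii) For growing memory with $\int_0^\infty e^{t/2}\varphi(t)\,dt<\infty$ and $N\ge N_0$,*

$$
\mathcal E_N=
\begin{cases}
\Theta\big(\sqrt{m/N}\big) & \text{if }1/\hat\varphi\text{ is a Bernstein function},\\
\Omega\big(1/\sqrt{\ln N}\big) & \text{otherwise}.
\end{cases}
$$

*Proof.* The upper bounds follow from Theorem 4.3 with (9), and from Theorem 4.4. The stepsizes used there are admissible.

Next we show that $\mathcal E_N=\Omega(\sqrt{m/N})$ for every rule. Let $M=\lceil2N/m\rceil$ and $\varepsilon=M^{-1/2}$. Take $x_0=0$ and

$$
\mathcal Y=[-1,\varepsilon]\times[0,\varepsilon]^M,\qquad f(z,y)=-z,\qquad h_1(z,y)=\max_i(z-y_i),
$$

with $h_j\equiv-1$ for $j>1$. Always select the gradient of a single active piece. Each draw of $h_1$ then changes at most one coordinate of $y$.

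By Markov's inequality, $h_1$ is drawn fewer than $M$ times with probability at least $1/2$. On that event some $y_i$ vanishes on $\mathcal H_N$. As in Step 4 above, $\operatorname{err}\ge\varepsilon/\sqrt2$ on $\mathcal H_N$.

Finally, suppose that $1/\hat\varphi$ is not a Bernstein function, and apply Lemma 4.7 and Theorem 4.8.

- For fixed memory, $t_i=\tau+i\lceil\delta\tau\rceil$. Thus $2t_{2\Lambda+1}\le\tau^2\le N$ for large $\tau$, and $|\mathcal K|=\mathcal O(\tau+N/\tau)=\mathcal O(N/\tau)$. This gives $\mathcal E_N=\Omega(\sqrt{\tau/N})$, which we combine with the previous bound.
- For growing memory, $t_0$ is a constant and $t_{i+1}\ge(1+\delta)t_i$. Thus $|\mathcal K|=\mathcal O(\ln N)$. ∎

When $f=0$, $m=1$, $\mathcal Y$ is the whole space and $\min h=0$, Algorithm 1 becomes Polyak's method [15] with averaged query points. The criterion is the same in this setting.

**Corollary 4.10.** *Consider convex $K$-Lipschitz functions $h$ whose minimum $0$ is attained within distance $K$ of $x_0$. Let $\varphi,K,\tau,N$ be as in Theorem 4.9. If $1/\hat\varphi$ is a Bernstein function, then $h(\hat x_N)=\mathcal O(1/\sqrt N)$. Otherwise, for some $h$ and some subgradient selection, $\min_{\mathcal H_N}h$ is $\Omega(\sqrt{\tau/N})$ for fixed memory and $\Omega(1/\sqrt{\ln N})$ for growing memory.*

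*Proof.* Inequality (7) gives $\sum_k\eta_k^2\le K^4/(\beta(2-\beta))$, so $\sum_{k<n}\eta_k=\mathcal O(\sqrt n)$. The proofs of Lemma 4.2 and Theorem 4.3, with $\Psi=h$ and $e_k=\eta_k$, give the upper bound.

For the lower bound, keep only the variables $y$ and $\zeta$ of Theorem 4.8. Define $\pi_k$ using $u_k=\varepsilon$ and $\chi_i=y_{t_i}/(\beta\varepsilon)$ for all $i$, and set

$$
h=\max\Big\{0,\ \max_{n\in\mathcal K}(\varepsilon-y_n),\ \max_{k\notin\mathcal K}(\varepsilon+\pi_k)\Big\}.
$$

As in Step 3, iteration $k\in\mathcal K$ sets $y_k=\beta\varepsilon$, and the other iterations do nothing. The function $h$ is $(1+\Lambda/\beta)$-Lipschitz. It vanishes at the point with all $y_n=\varepsilon$ and $\zeta=(1+\Lambda/\beta)\varepsilon$, whose norm is at most $2+\Lambda/\beta$. On $\mathcal H_N$ we have $y_N=0$, hence $h\ge\varepsilon$. ∎

## V. Examples

Table I applies Theorem 4.9 to the simplest rules.

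**Table I. Worst-case error of SHAM for four linearization points.**

| Linearization point | Memory | $1/\hat\varphi(s)$ | $\mathcal E_N$ |
|---|---|---|---|
| Exponential moving average | fixed | $1+s$ | $\Theta(\sqrt{m/N})$ |
| The same average applied twice | fixed | $(1+s)^2$ | $\Theta(\sqrt{(m+\tau)/N})$ |
| Running mean | growing | $1+s$ | $\Theta(\sqrt{m/N})$ |
| Running mean of running means | growing | $(1+s)^2$ | $\Omega(1/\sqrt{\ln N})$ |

**Tests for the criterion.** Three observations decide many other cases.

1. Every mixture of exponential densities passes. Its Laplace transform is a Stieltjes function, and the reciprocal of a nonzero Stieltjes function is a Bernstein function [13, Thm. 7.3].
2. Every profile with $\varphi(0+)=0$ fails. In that case $s\hat\varphi(s)\to0$ as $s\to\infty$, whereas Bernstein functions grow at most linearly.
3. Every profile whose standard deviation is smaller than its mean fails, because $(1/\hat\varphi)''(0+)=\bar t^{\,2}-\operatorname{Var}(\varphi)>0$. The half-normal density shows that even a decreasing profile can fail.

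For instance, the Cesàro mean of order $r>0$ is the growing-memory rule with $\varphi(t)=re^{-t}(1-e^{-t})^{r-1}$. For $r\le1$, the binomial series shows that this is a mixture of exponentials. For $r>1$, it vanishes at zero. Thus Cesàro means preserve the rate exactly when $r\le1$.

**Delays and sliding windows.** These rules are not covered by Assumption 3.1, but Definition 4.5 can be checked directly. Let $\tau\ge4$, $d=\lceil\tau/4\rceil$, $t_i=\tau+id$ and $\Lambda=16$, and take $k\in[t_\ell,t_{\ell+1})$.

- For the delay $\tilde x_k=v_{k-\tau}$, use $g=-\xi_{\ell-1}$. Then (11) holds because $k-\tau\le t_{\ell-1}$.
- For the mean of $v_{k-2\tau},\dots,v_k$, let $q=\xi_{\ell-3}-\xi_{\ell-1}\ge0$. The window at time $k$ contains the support of $q$. Hence $Wq$ is maximal at $k$, with value $\bar q\ge(d+1)/(2\tau+1)\ge1/8$. Use $g=q/\bar q-1$.

The proof of Theorem 4.9(i) now gives $\mathcal E_N=\Theta(\sqrt{(m+\tau)/N})$ for both rules. The exponential moving average has the same mean lag $\tau$ and suffers no such loss.

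**Scope.** The lower bounds are worst-case statements. The dimension grows with $N$, ties between subgradients are resolved adversarially, and $K_0$ depends on the profile. We do not claim that the bound $1/\sqrt{\ln N}$ in Theorem 4.9(ii) is tight.

## Appendix

**(1) Proof of Lemma 4.1.** The optimality condition for $v_k$ gives

$$
2\alpha_k\langle\nabla f(x_k),v_k-x\rangle\le\|x_k-x\|^2-\|v_k-x\|^2-\|v_k-x_k\|^2.
$$

Smoothness and convexity give

$$
f(v_k)-f(x)\le\langle\nabla f(x_k),v_k-x\rangle+\tfrac{L_f}2\|v_k-x_k\|^2.
$$

Since $\alpha_kL_f\le1$, we obtain $\|v_k-x\|^2\le\|x_k-x\|^2-2\alpha_k(f(v_k)-f(x))$.

Write $l=l_{j_k,k}$ and $\Delta=\Delta_{j_k,k}$. If $\Delta=0$, then $l$ is the constant $\min h_{j_k}\le0$, so $\rho_k=0$ and $x_{k+1}=v_k$. Otherwise $\rho_k=(l(v_k))_+/\|\Delta\|$, and

$$
\|x_{k+1}-x\|^2\le\|v_k-x\|^2-2\beta\rho_k\frac{l(v_k)-l(x)}{\|\Delta\|}+\beta^2\rho_k^2.
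$$

Now $l(x)\le h_{j_k}(x)\le0$ and $\|\Delta\|\le B_h$ give (7).

In both cases $\rho_k\ge(l(v_k))_+/B_h$. Conditionally on the past, the expectation of $\beta(2-\beta)\rho_k^2$ is therefore at least

$$
\lambda^2\eta_k^2/B^2\ge2\alpha_k\lambda\eta_k-\alpha_k^2B^2 .
$$

Taking $x=x^*$ in (7) proves (8). ∎

**(2) Proof of Lemma 4.2.** Represent $\Phi=1/\hat\varphi$ by (3), where $a_0=1$. Applying the identity $\Phi\hat\varphi=1$ to the finite matrix $\mathsf D$ and using (5), we get

$$
W^{-1}=I+a_1\mathsf D+\int_0^\infty(I-P_t)\,\nu(dt).
$$

The matrices $\mathsf D$ and $I-P_t$ are lower triangular, with nonpositive off-diagonal entries and zero row sums. Hence there are $\gamma_k>0$ and $p_{kn}\ge0$, with $\gamma_k+\sum_{n<k}p_{kn}=1$, such that every sequence $g$ satisfies

$$
(Wg)(k)=\gamma_kg(k)+\sum_{n<k}p_{kn}(Wg)(n). \tag{14}
$$

In particular, $\tilde x_k=\gamma_kv_k+\sum_{n<k}p_{kn}\tilde x_n$, where $\tilde x_{-1}=x_0$ for fixed memory. Since $l_{j,k}$ is an affine minorant of $h_j$,

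$$
h_j(\tilde x_k)=\gamma_kl_{j,k}(v_k)+\sum_{n<k}p_{kn}l_{j,k}(\tilde x_n)\le\gamma_k\eta_k+\sum_{n<k}p_{kn}H(\tilde x_n).
$$

The right-hand side is nonnegative and independent of $j$, so it bounds $H(\tilde x_k)$. Adding the convexity inequality for $f$ gives

$$
\Psi(\tilde x_k)\le\gamma_ke_k+\sum_{n<k}p_{kn}\Psi(\tilde x_n).
$$

The claim follows by induction, comparing with (14) for $g=e$. ∎

**(3) Proof of Lemma 4.6.** Let $\mathcal C$ be the space of continuous functions on $\mathbb R$ that have a finite limit at $-\infty$ and are constant on $[0,\infty)$.

*Step 1: some function in $\mathcal C$ overshoots.* Suppose, to the contrary, that

$$
\tilde G(\epsilon)\le\max\Big\{G(0),\ \sup_{t\le0}\tilde G(t)\Big\}\qquad\forall G\in\mathcal C,\ \forall\epsilon>0. \tag{15}
$$

Regard $(G(0),\tilde G|_{[-\infty,0]})$ as a continuous function on the compact space consisting of $[-\infty,0]$ and one isolated point. By (15), applied to $\pm G$, the number $\tilde G(\epsilon)$ is a well-defined linear functional of this function, dominated by its maximum.

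The Hahn–Banach and Riesz theorems give $p_\epsilon\in[0,1]$ and a nonnegative measure $\nu_\epsilon$ on $[0,\infty]$, of mass $1-p_\epsilon$, such that

$$
\tilde G(\epsilon)=p_\epsilon G(0)+\int\tilde G(-t)\,\nu_\epsilon(dt)\qquad\forall G\in\mathcal C.
$$

Fix $s>0$ and take $G(t)=\min(e^{st},1)$. Then $\tilde G(-t)=e^{-st}\hat\varphi(s)$ for $t\ge0$, and

$$
\tilde G(\epsilon)=e^{s\epsilon}\hat\varphi(s)-\int_0^\epsilon\big(e^{s(\epsilon-u)}-1\big)\varphi(u)\,du=(1+s\epsilon)\hat\varphi(s)+o(\epsilon).
$$

Therefore $\hat\varphi(s)\Phi_\epsilon(s)=p_\epsilon+o(\epsilon)$, where

$$
\Phi_\epsilon(s)=1+s\epsilon-\int e^{-st}\,\nu_\epsilon(dt).
$$

Each $\Phi_\epsilon$ is a Bernstein function, and $\Phi_\epsilon(s)\ge s\epsilon$. Taking $s=1$ shows that $\liminf_{\epsilon\to0}p_\epsilon/\epsilon>0$. Hence $\Phi_\epsilon/p_\epsilon\to1/\hat\varphi$ pointwise. This makes $1/\hat\varphi$ a Bernstein function, a contradiction.

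*Step 2: the maximum can be made unique and nondegenerate.* The failure of (15) persists under uniformly small changes of $G$. We may thus assume that $G$ is $C^\infty$ and constant near $-\infty$. Choose $\omega$ with

$$
\max\Big\{G(0),\ \sup_{t\le0}\tilde G(t)\Big\}<\omega<\sup\tilde G .
$$

Since $\tilde G(t)\to G(0)$ as $t\to\infty$, the set $\{\tilde G\ge\omega\}$ is a compact subset of $(0,\infty)$. Let $t_+$ be its largest point.

As $\tilde G(t_+)\ne G(0)$, the density $\varphi$ has positive mass on $(t_+,T_1)$ for some finite $T_1$. Choose a smooth $J$ with $J'>0$ on $(-T_1,0)$ and $J'=0$ elsewhere. Then $\tilde J'>0$ on $[0,t_+]$.

For small $|\theta|$, the function $\tilde G+\theta\tilde J$ attains its maximum in $(0,t_+)$, and its supremum outside that interval is strictly smaller. For almost every such $\theta$, two further properties hold.

- The convex function $\theta\mapsto\max(\tilde G+\theta\tilde J)$ is differentiable at $\theta$. Every maximizer $t$ supplies the subgradient $\tilde J(t)$, and $\tilde J$ is injective on $[0,t_+]$. So the maximizer is unique, and we call it $a$.
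- By Sard's theorem, $\theta$ is a regular value of $-\tilde G'/\tilde J'$ on $(0,t_+)$. Hence $(\tilde G+\theta\tilde J)''(a)<0$.

Replace $G$ by $(G+\theta J)(\cdot+a)$ and $J$ by $J(\cdot+a)$. Now $G(0)=\lim_{t\to\infty}\tilde G(t)<\tilde G(0)$. Adding a constant to $G$ and multiplying it by a positive number gives $\tilde G(0)=0$ and $G(0)=-2$. ∎

**(4) Proof of Lemma 4.7.** Take $G,J,a,T$ from Lemma 4.6. Let $\sigma(n)=n/\tau$ for fixed memory and $\sigma(n)=\ln n$ for growing memory, with $\ln0=-\infty$. If $\delta\le\min(1,a/8)$ and $t_0\ge1/\delta$, then

$$
\delta/2\le\sigma(t_{i+1})-\sigma(t_i)\le2\delta .
$$

Choose an integer $\Lambda$ larger than $1/\delta$, $2T/\delta$ and the sum of the total variations of $G$ and $J$. Then (10) holds.

Fix a clock and $k\in[t_\ell,t_{\ell+1})$ with $\ell\ge\Lambda$. For $F\in\{G,J\}$, put

$$
F_k(n)=F(\sigma(n)-\sigma(k)),\qquad F^\sharp=F(-\infty)+\sum_{i\ge0}\big(F_k(t_{i+1})-F_k(t_i)\big)\xi_i .
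$$

Since $F'$ vanishes outside $[-T,-a]$, only the indices $\ell-\Lambda\le i<\ell$ contribute. On each grid interval, $F^\sharp$ lies between the values of $F_k$ at the endpoints. Thus $E=F^\sharp-F_k$ satisfies

$$
\|E\|_\infty=\mathcal O(\delta),\qquad E(n)=0\quad\text{if }\sigma(n)\ge\sigma(k)-3a/4. \tag{16}
$$

We claim that

$$
(\mathsf D^qWF^\sharp)(n)=\tilde F^{(q)}(\sigma(n)-\sigma(k))+\mathcal O(\delta)+o(1) \tag{17}
$$

for all $n$ when $q=0$, and for $|\sigma(n)-\sigma(k)|\le a/4$ when $q=1,2$. The constant in $\mathcal O(\delta)$ depends only on $\varphi,G,J$. The term $o(1)$ tends to zero as $t_0\to\infty$, uniformly in $n$, $k$ and the clock.

*The contribution of $F_k$.* The sequence $F_k$ is constant for $n\le t_0$. Taylor's formula gives, uniformly in $n$,

$$
(\mathsf D^qF_k)(n)=F^{(q)}(\sigma(n)-\sigma(k))+\mathcal O(1/t_0).
$$

For growing memory and $q=2$, this uses the identity

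$$
(\mathsf D^2g)(n)=n^2\big(g(n)-2g(n-1)+g(n-2)\big)+n\big(g(n-1)-g(n-2)\big).
$$

For each $t$, Chebyshev's inequality shows that $\sigma(Z_t^n)-\sigma(n)\to-t$ in probability as $t_0\to\infty$, uniformly in $n\ge t_0$. The function $F^{(q)}$ is bounded and uniformly continuous, and $\mathsf D$ commutes with $W$. Dominated convergence in $t$ therefore gives

$$
(\mathsf D^qWF_k)(n)=\tilde F^{(q)}(\sigma(n)-\sigma(k))+o(1).
$$

For $n\le t_0$, this holds with no error.

*The contribution of $E$.* For $q=0$, use $\|WE\|_\infty\le\|E\|_\infty$. For $q=1,2$, split $\varphi=\varphi_1+\varphi_2$ with a smooth cutoff, so that $\varphi_1$ vanishes beyond $a/4$ and $\varphi_2$ vanishes near $0$. By (5), Assumption 3.1 and integration by parts,

$$
\mathsf D^q\int_0^\infty P_tE\,\varphi_2(t)\,dt=\int_0^\infty P_tE\,\varphi_2^{(q)}(t)\,dt=\mathcal O(\|E\|_\infty).
$$

Now let $t\le a/4$ and $|\sigma(n)-\sigma(k)|\le a/4$. By (16),

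$$
|(\mathsf D^qP_tE)(n)|\le(2\tau_n)^q\,\|E\|_\infty\max_{n-2\le n'\le n}\mathbb P\big(\sigma(Z_t^{n'})\le\sigma(n)-a/2\big).
$$

For large $t_0$, the Chernoff bounds for the Poisson and binomial laws make this probability at most $e^{-c_a\tau_n}$, where $c_a>0$ depends only on $a$. So the contribution of $\varphi_1$ is also $\mathcal O(\|E\|_\infty)$. This proves (17).

*Conclusion.* Choose $r\in(0,a/4]$ such that $\tilde G''<0$ on $[-r,r]$. Take $\delta$ small and then $t_0$ large. Since $\tilde G'(0)=0<\tilde J'(0)$, estimate (17) gives $\theta=\mathcal O(\delta)+o(1)$ such that $g_0=G^\sharp+\theta J^\sharp$ satisfies $(\mathsf DWg_0)(k)=0$.

By (17) with $q=2$, the sequence $\mathsf DWg_0$ is decreasing on the range $|\sigma(n)-\sigma(k)|\le r$. Hence $Wg_0$ is maximal at $k$ on this range. Outside it,

$$
(Wg_0)(n)\le\sup_{|t|\ge r}\tilde G(t)+\mathcal O(\delta)+o(1)<(Wg_0)(k).
$$

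Thus $g=g_0-(Wg_0)(k)$ satisfies the last two conditions in (11). It also satisfies $g(k)=-2+\mathcal O(\delta)+o(1)\le-1$. Finally, $|\theta|\le1$ and the choice of $\Lambda$ give $\sum_i|b_i|\le\Lambda$. ∎

## References

[1] N. K. Singh and I. Necoara, "Stochastic halfspace approximation method for convex optimization with nonsmooth functional constraints," arXiv:2412.02338, 2024.

[2] A. Nedić, "Random algorithms for convex minimization problems," *Mathematical Programming*, vol. 129, 2011.

[3] I. Necoara and N. K. Singh, "Stochastic subgradient for composite convex optimization with functional constraints," *Journal of Machine Learning Research*, vol. 23, no. 265, 2022.

[4] A. Chakraborty and A. Nedić, "Randomized feasibility methods for constrained optimization with adaptive step sizes," arXiv:2601.20076, 2026.

[5] Yu. Nesterov and V. Shikhman, "Quasi-monotone subgradient methods for nonsmooth convex minimization," *Journal of Optimization Theory and Applications*, vol. 165, 2015.

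[6] A. Cutkosky, "Anytime online-to-batch conversions, optimism, and acceleration," arXiv:1903.00974, 2019.

[7] A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled and A. Cutkosky, "The road less scheduled," *Advances in Neural Information Processing Systems*, 2024.

[8] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," *Mathematical Programming*, vol. 149, 2015.

[9] Q. Deng, G. Lan and Z. Lin, "Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization," arXiv:2412.06319, 2024.

[10] R. M. Gower, G. Garrigos, N. Loizou, D. Oikonomou, K. Mishchenko and F. Schaipp, "Analysis of an idealized stochastic Polyak method and its application to black-box model distillation," arXiv:2504.01898, 2025.

[11] A. Zoll and B. Grimmer, "A complete characterization of optimal subgradient methods for Lipschitz convex minimization," arXiv:2607.19240, 2026.

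[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.

[14] C. Berg and G. Forst, *Potential Theory on Locally Compact Abelian Groups*, Springer, 1975.

[15] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, no. 3, 1969.
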